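# The Context-Tree Weighting Method: Depth-Dependent Parameter Redundancy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We present a sequential weighting procedure for binary tree sources in which deep leaves cost less than shallow ones. For a model with $k$ leaves and a sequence of length $T$, the classical bound charges about $\frac12\log(T/k)$ bits to every leaf. We reduce the charge for a leaf of depth $l$ to $\frac12\log(1+\sigma T/(kl))+O(1)$, where $\sigma\le 1+2\log k$ is a branching number of the model. The bound holds for every model, every length, and every individual sequence. For almost all models with $k$ leaves it saves $(\frac14-o(1))k\log k$ bits once $T\ge k^{3/2}$. The procedure knows neither the model nor $T$, and its complexity is linear in $T$. For every order of size and depth, there are models for which no code improves on the bound by more than a constant per leaf. For every FSMX model and every $T$, the procedure is within $O(\log\log\log k)$ bits per leaf of the minimax redundancy for that model.**

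*Index Terms*—**Universal source coding, tree sources, context-tree weighting, individual redundancy, minimax redundancy, finite-length bounds.**

## I. Introduction—Depth and Redundancy

A tree source has one parameter for each leaf of its model, and a universal code pays for not knowing these parameters. Willems, Shtarkov, and Tjalkens [19, Theorem 2] proved that context-tree weighting (CTW) has individual redundancy less than

$$\Gamma_D(\mathcal S)+\frac k2\log\frac Tk+k+2,\qquad T\ge k, \tag{1}$$

with respect to every source whose model $\mathcal S$ has $k$ leaves and depth at most $D$. Here $\Gamma_D(\mathcal S)<2k$ is the model cost. Willems [18] removed the restriction on the depth, and Kontoyiannis [9, Theorem 3.1] treated general alphabets and a family of model priors. The parameter term in these finite-length bounds is essentially that of (1). It depends on the size of the model and ignores its shape.

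For a fixed model and $T\to\infty$, the coefficient of $\log T$ is optimal (Rissanen [12]). In this limit the constant term of the minimax redundancy has been studied by Jacquet and Szpankowski [6], by Takeuchi, Kawabata, and Barron [15], and for tree models by Takeuchi and Barron [14]. These expansions are not uniform in the model, and CTW is known to be suboptimal when long contexts matter. On renewal processes its redundancy has order $\sqrt T\log T$ (Garivier [4]). The optimal order is $\sqrt T$ (Csiszár and Shields [3]), and a code designed for that class attains it in polynomial time (Chen and Ma [1]).

We show that the parameter term can be improved for general tree sources. Our starting point is that a long context cannot often be followed by its less frequent symbol. The proof adapts the charging arguments used for irreducible common-prefix lengths by Kärkkäinen, Manzini, and Puglisi [7] and by Kempa and Kociumaka [8].

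To profit from this fact, an estimator must favor parameters near 0 or 1. The zero-redundancy estimator (see Volf [16]) does so for deterministic contexts. In general, however, the right order of magnitude differs from leaf to leaf, and specifying it separately for each leaf takes more than a constant number of bits. We therefore let it perform a random walk down the context tree. Hidden states on trees are a familiar device; the closest construction known to us is the Markov adaptive Pólya tree of Ma [10]. Our main step is to prove that, for every model, a walk costing $O(1)$ bits per leaf suffices. We then prove finite-length converses.

## II. Tree Sources and Redundancy

### A. Strings and Models

Logarithms have base 2, and $\log^+z=\log\max(z,1)$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The length of a binary string $s$ is $l(s)$, and $\lambda$ is the empty string.

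A *model* is a finite set $\mathcal S$ of strings, its *leaves*, such that each left-infinite binary sequence has exactly one suffix in $\mathcal S$. Its *nodes* are the suffixes of its leaves. A node $u$ that is not a leaf has *children* $0u$ and $1u$, and $p(u)$ denotes the parent of a node $u\ne\lambda$. We write $k=|\mathcal S|$ and assume $k\ge2$. There are $2k-1$ nodes, and the depth $h=\max_s l(s)$ is less than $k$.

The models with $h\le D$ form the class $\mathcal C_D$. The model cost is

$$\Gamma_D(\mathcal S)=k-1+|\{s\in\mathcal S:l(s)<D\}|.$$

A model is *closed*, or FSMX, if deleting the last symbol of a leaf always gives a node.

### B. Codes and Redundancy

Fix arbitrary past symbols $x_{1-D}^0$, known to encoder and decoder. For $l(s)\le D$, let $a_s$ and $b_s$ count the times $t\in\{1,\dots,T\}$ at which $x_t$ is preceded by $s$ and equals 0 and 1, respectively. Put $n_s=a_s+b_s$.

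A source with parameters $\Theta_{\mathcal S}=\{\theta_s\}$ gives $x_1^T$ the probability $P_a=\prod_{s\in\mathcal S}(1-\theta_s)^{a_s}\theta_s^{b_s}$. Its maximum over the parameters is

$$\hat P_{\mathcal S}(x_1^T)=\prod_{s\in\mathcal S}\hat P(a_s,b_s),\qquad \hat P(a,b)=\max_\theta\,(1-\theta)^a\theta^b .$$

*Definition 1:* For a prefix code with lengths $L(x_1^T)$, and for $P_a>0$, the *individual redundancy* is

$$\rho(x_1^T|\mathcal S,\Theta_{\mathcal S})=L(x_1^T)-\log(1/P_a).$$

The *minimax redundancy* of the model is

$$R_T(\mathcal S)=\log\sum_{x_1^T}\hat P_{\mathcal S}(x_1^T).$$

By Kraft's inequality, every prefix code has $\rho\ge R_T(\mathcal S)$ for some sequence and some parameters, even if it was designed for $\mathcal S$ and $T$ (Shtarkov [13]).

We use two results from [19]. First, arithmetic coding turns a sequentially available coding distribution $P_c$ into a prefix code with $0\le L-\log(1/P_c)<2$. Second, the CTW distribution satisfies

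$$\log\frac{\hat P_{\mathcal S}(x_1^T)}{P_{\rm ctw}(x_1^T)}\le\Gamma_D(\mathcal S)+k\gamma(T/k), \tag{2}$$

where $\gamma(z)=z$ for $z<1$ and $\gamma(z)=\frac12\log z+1$ otherwise.

### C. The Branching Number

*Definition 2:* Let $\mathcal F$ be the set of all substrings of leaves of $\mathcal S$, including $\lambda$. The *branching number* $\sigma$ is the least integer for which there are maps $\alpha,\alpha':\mathcal F\to\{0,1\}$ with the following property. Every binary string has at most $\sigma$ prefixes of the form $v\,\alpha(v)$, and at most $\sigma$ suffixes of the form $\alpha'(v)\,v$, with $v\in\mathcal F$.

This is a two-sided version of the Horton–Strahler number of a tree. We need only the following bounds, proved in Appendix I.

*Lemma 1:* We have $1\le\sigma\le1+2\log k$. If no leaf contains more than $q$ ones, then $\sigma\le q+1$. In particular, $\sigma\le D+1$.

*Definition 3:* The *parameter cost* of $\mathcal S$ at length $T$ is

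$$\Phi_T(\mathcal S)=\frac12\sum_{s\in\mathcal S}\log\omega_s,\qquad \omega_s=1+\frac{\sigma T}{k\,l(s)}. \tag{3}$$

*Example 1:* The *comb* $\{1,10,\dots,10^{k-2},0^{k-1}\}$ is closed and has $\sigma\le2$. Since $\sum_s\log(k/l(s))=O(k)$, its parameter cost is $\frac k2\log(1+T/k^2)+O(k)$.

## III. Minority Counts

*Definition 4:* The *minority count* of a leaf is $m_s=\min(a_s,b_s)$. We put

$$\mu_s=1+m_s,\qquad A(x_1^T)=\frac12\sum_{s\in\mathcal S}\log\mu_s .$$

Bound (1) uses only the constraint $\sum_s n_s=T$. Minority counts obey a further constraint, in which each leaf is weighted by its depth. The proof is in Appendix I.

*Lemma 2:* For $T\ge k$ and every $x_1^T$,

$$\sum_{s\in\mathcal S}l(s)\,m_s\le2\sigma T .$$

Since $\mu_s/\omega_s\le1+k\,l(s)m_s/(\sigma T)$, Jensen's inequality gives

$$\sum_{s\in\mathcal S}\log^+\frac{\mu_s}{\omega_s}\le k\log3<1.6k,\qquad A(x_1^T)\le\Phi_T(\mathcal S)+0.8k. \tag{4}$$

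We therefore look for an estimator whose redundancy is governed by $m_s$ instead of $n_s$.

## IV. Probability Estimation

Fix $0<\eta\le1/8$. For an integer *label* $j\ge0$, weighting $(1-\theta)^a\theta^b$ with the Beta$(\eta,2^j)$ density gives

$$Q_j(a,b)=\frac{\prod_{i=0}^{a-1}(2^j+i)\ \prod_{i=0}^{b-1}(\eta+i)}{\prod_{i=0}^{a+b-1}(2^j+\eta+i)}. \tag{5}$$

*Definition 5:* The *estimated probability* with label $j$ is

$$P_e^j(a,b)=\tfrac12Q_j(a,b)+\tfrac12Q_j(b,a).$$

With $n=a+b$ and $m=\min(a,b)$, the *mismatch* of the label is

$$\epsilon_j(a,b)=\log^+\frac{n}{2^j(1+m)}+\log^+\frac{2^jm}{n}, \tag{6}$$

and $\epsilon_j(0,0)=0$.

The mismatch is small when the minority symbol has frequency near $2^{-j}$. The next lemma, proved in Appendix II, shows that only a fraction $\eta$ of it has to be paid.

*Lemma 3:* For all integers $a,b,j\ge0$ there is a $j'\in\{0,\dots,j\}$ such that

$$\eta(j-j')+\log\frac{\hat P(a,b)}{P_e^{j'}(a,b)}\le\frac12\log(1+m)+\eta\,\epsilon_j(a,b)+\log\frac1\eta+3 .$$

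## V. Coding for an Unknown Tree Source

### A. Definition of the Labeled Weighting Method

Labels range over $\{0,\dots,J\}$, where $J=\lfloor\log D\rfloor$. A node whose parent has label $i$ receives label $j$ with probability

$$K(i,j)=2^{-\eta|i-j|}/Z_i .$$

The normalizing constants satisfy

$$Z_i\le1+\frac2{2^\eta-1}\le\frac4\eta. \tag{7}$$

*Definition 6:* For each string $s$ with $l(s)\le D$ and each label $i$, the *weighted probability* is

$$P_w^s(i)=\sum_{j=0}^JK(i,j)V^s(j), \tag{8}$$

where

$$V^s(j)=\begin{cases}\frac12P_e^j(a_s,b_s)+\frac12P_w^{0s}(j)P_w^{1s}(j),&l(s)<D,\\[2pt] P_e^j(a_s,b_s),&l(s)=D.\end{cases}$$

We write $P_\eta(x_1^T)=P_w^\lambda(0)$.

*Lemma 4:* $P_\eta$ is a coding distribution, and

$$P_\eta=\sum_{\mathcal U\in\mathcal C_D}2^{-\Gamma_D(\mathcal U)}\sum_{(j_u)}\ \prod_uK(j_{p(u)},j_u)\prod_{s\in\mathcal U}P_e^{j_s}(a_s,b_s). \tag{9}$$

Here $u$ runs over the nodes of $\mathcal U$, the inner sum is over their labelings, and $j_{p(\lambda)}=0$. The model $\{\lambda\}$ is included.

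*Proof:* Expand (8) from the root. Each node reached chooses a label. If its length is less than $D$, it also chooses with weight $\frac12$ whether to stop or to split. A model $\mathcal U$ has $\Gamma_D(\mathcal U)$ such nodes, which gives (9). The weights of every choice sum to one, so (9) is a mixture of tree sources with weights independent of $T$. ∎

*Definition 7:* Let $\mathcal E$ consist of those $\eta\in\{\frac18,\frac1{16},\dots\}$ with $1/\eta<16\log(2D+2)$. Our coding distribution is

$$P_c=\frac12P_{\rm ctw}+\sum_{\eta\in\mathcal E}w_\eta P_\eta, \tag{10}$$

where the $w_\eta$ are proportional to $\eta$ and sum to $\frac12$. Thus $w_\eta\ge2\eta$.

### B. An Upper Bound on the Redundancy

The key fact is that every model has a slowly varying labeling whose mismatch is large only on sequences with small minority counts. Appendix III contains the proof.

*Lemma 5:* Every $\mathcal S\in\mathcal C_D$ has a labeling $(j_u)$ with $j_\lambda=0$ such that

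$$\sum_{u\ne\lambda}|j_u-j_{p(u)}|\le9k \tag{11}$$

and, for all $T\ge k$ and all $x_1^T$,

$$\sum_{s\in\mathcal S}\epsilon_{j_s}(a_s,b_s)\le6\big(\Phi_T(\mathcal S)-A(x_1^T)\big)+38k. \tag{12}$$

This leads to our main result.

*Theorem 1:* With the coding distribution (10), for every $\mathcal S\in\mathcal C_D$ with $k\ge2$ leaves, all parameters, all past symbols, all $T$, and all $x_1^T$,

$$\boxed{\ \rho(x_1^T|\mathcal S,\Theta_{\mathcal S})<\Gamma_D(\mathcal S)+\frac12\sum_{s\in\mathcal S}\log\Big(1+\frac{\sigma T}{k\,l(s)}\Big)+23k.\ } \tag{13}$$

The same code satisfies $\rho<\Gamma_D(\mathcal S)+k\gamma(T/k)+3$, which is the bound of [19] plus one bit.

*Proof:* The last statement follows from (2) and $P_c\ge\frac12P_{\rm ctw}$. It implies (13) for $T<k$, so let $T\ge k$. Abbreviate $A=A(x_1^T)$ and $\Phi=\Phi_T(\mathcal S)$.

Take the labeling of Lemma 5, and replace each leaf label $j_s$ by the label $j_s'$ of Lemma 3. This increases the sum in (11) by at most $\sum_s(j_s-j_s')$. Keep only the term of (9) that belongs to this model and this labeling. By (7) and Lemma 3,

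$$\log\frac{\hat P_{\mathcal S}}{P_\eta}\le\Gamma_D(\mathcal S)+(2k-1)\log\frac4\eta+9\eta k+A+\eta\sum_s\epsilon_{j_s}(a_s,b_s)+k\log\frac1\eta+3k .$$

The weight $w_\eta$ and the arithmetic code add less than $\log\frac1{2\eta}+2<\log\frac4\eta$ bits. Insert (12) and use $47\eta<6$. For every $\eta\in\mathcal E$ we obtain

$$\rho<\Gamma_D(\mathcal S)+(1-6\eta)A+6\eta\,\Phi+k\Big(3\log\frac1\eta+13\Big). \tag{14}$$

Taking $\eta=1/8$ and applying (4) gives (13). ∎

*Corollary 1:* Let $D\ge k-1$. For all but a fraction $o(1)$ of the models with $k$ leaves, as $k\to\infty$,

$$\rho\le\frac k2\log\Big(1+\frac T{k^{3/2}}\Big)+O(k\log\log k)$$

for all parameters, all $T$, and all sequences.

*Proof:* Put $n=k-1$. The number of models is the Catalan number, of order $4^nn^{-3/2}$. A model with a marked leaf at depth $d\le n$ consists of a path and an ordered forest of $d$ binary trees with $n$ leaves in total. The number of such marked models is

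$$2^d\,\frac d{2n-d}\binom{2n-d}{n}\le d\,4^nn^{-3/2}.$$

A uniformly chosen model therefore has $O(d)$ leaves at depth $d$ on average, and $\sum_s\log^+(\sqrt k/l(s))$ has mean $O(k)$. By Markov's inequality, this sum is at most $k\log\log k$ with probability $1-o(1)$. Now use (13) and Lemma 1. ∎

For $T\ge k^{3/2}$, the saving over (1) is $(\frac14-o(1))k\log k$, which is of larger order than the whole model cost. The next example shows that the original procedure does not satisfy (13).

*Example 2:* Let $x_0=1$, and let $x_1^T$ consist of $n=\lceil k\log k\rceil$ copies of $0^{k-1}1$. A comb source produces this sequence with probability one.

The distribution $P_{\rm ctw}$ is an average, over models $\mathcal U$, of products of Krichevsky–Trofimov estimates. Let $0^j$ be the all-zero leaf of $\mathcal U$.

- If $j<k-1$, this leaf sees at least $n$ zeros and $n$ ones. The product is then at most $4^{-n}\le n^{-k/2}$.
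- If $j\ge k-1$, then $\mathcal U$ refines the comb. The estimate for $i$ equal symbols is $\binom{2i}{i}4^{-i}\le(1+i)^{-1/2}$, so the product is again at most $n^{-k/2}$.

Hence CTW has redundancy at least $\frac k2\log k$. By Example 1, our code has redundancy at most $\frac k2\log\log k+O(k)$.

### C. Implementation

A node stores its counts and, for each $\eta$ and $j$, the values $Q_j(a_s,b_s)$, $Q_j(b_s,a_s)$, and $P_w^s(j)$. In an unvisited node these values equal 1 and need not be stored. A new symbol affects the $D+1$ nodes on its context path. By (5), each estimate is updated with one factor.

The sums in (8), for all $i$ together, take $O(J+1)$ operations. Indeed, $F_i=\sum_{j\le i}2^{-\eta(i-j)}V^s(j)$ obeys $F_i=2^{-\eta}F_{i-1}+V^s(i)$, and a sweep in the opposite direction handles $j>i$.

The procedure thus needs $O(D\log D\log\log D)$ operations per symbol for $D\ge4$, and storage at most linear in $T$. As in [19], we count exact arithmetic operations.

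## VI. Optimality for Closed Models

For a closed model, the minority counts of any single sequence give a lower bound on the minimax redundancy. This is proved in Appendix IV.

*Lemma 6:* If $\mathcal S$ is closed, then $R_T(\mathcal S)\ge A(x_1^T)-11k$ for all $T$ and all $x_1^T$.

*Theorem 2:* For every closed $\mathcal S\in\mathcal C_D$ and every $T$,

$$R_T(\mathcal S)\ge\frac12\sum_{s\in\mathcal S}\log\Big(1+\frac T{k\,l(s)}\Big)-13k\ \ge\ \Phi_T(\mathcal S)-\frac k2\log\sigma-13k. \tag{15}$$

Moreover, for all parameters and all sequences, the code based on (10) satisfies

$$\rho(x_1^T|\mathcal S,\Theta_{\mathcal S})<R_T(\mathcal S)+k\big(3\log\log(2\sigma)+41\big). \tag{16}$$

*Proof:* For each leaf $s$, write down $\lfloor T/(4k\,l(s))\rfloor$ copies of $s0s1$. The total length is at most $T$, and we pad arbitrarily. For this sequence,

$$\mu_s\ge\max\Big(1,\frac T{4k\,l(s)}\Big)\ge\frac15\Big(1+\frac T{k\,l(s)}\Big).$$

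Lemma 6 gives the first inequality in (15). The second follows from $1+\sigma z\le\sigma(1+z)$.

For $T<k$, (16) follows from the last statement of Theorem 1 and $R_T\ge0$. For $T\ge k$, choose $\eta\in\mathcal E$ with

$$8\log(2\sigma)\le1/\eta<16\log(2\sigma).$$

This is possible because $\sigma\le D+1$. Lemma 6 and (15) give

$$(1-6\eta)A+6\eta\,\Phi\le R_T+13k+3\eta k\log\sigma\le R_T+14k .$$

Substituting this and $\Gamma_D(\mathcal S)<2k$ into (14) proves (16). ∎

By Lemma 1, the excess in (16) is $O(\log\log\log k)$ bits per leaf. It is $O(1)$ per leaf when $\sigma$ is bounded, for instance when each leaf contains a bounded number of ones.

We next show that (13) is attained, up to a constant per leaf, throughout the possible range of sizes and depths.

*Theorem 3:* Let $k_0,h_0$ be integers with $1\le\log k_0\le h_0\le k_0$. There is a closed model with $k=\Theta(k_0)$ leaves and depth $\Theta(h_0)$ such that, for all $T$,

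$$R_T(\mathcal S)=\Phi_T(\mathcal S)+O(k).$$

*Proof:* The upper bound follows from Theorem 1. For the lower bound, let $q\ge2$ be the least integer with $q2^q\ge k_0/h_0$, and let $r=4h_0$. Then $r\ge2q$. Take as internal nodes

$$\mathcal I=\{v0^av':\ l(v)+l(v')\le q,\ 0\le a\le r\}.$$

This set contains all substrings of its members. Hence the children of its members that lie outside $\mathcal I$ form a closed model. It has depth $q+r+1$ and $k=|\mathcal I|+1$ leaves, and $\sigma\le q+2$ by Lemma 1.

At most $(\min(l,r)+1)(q+1)2^{q+1}$ members of $\mathcal I$ have length at most $l$. On the other hand, the strings $v10^a1v'$ with $l(v)+l(v')=q-2$ and $q\le a\le r$ are distinct, since $0^a$ is their unique longest run of zeros. There are at least $qr2^q/16$ of them. Thus $k=\Theta(qr2^q)=\Theta(k_0)$.

These counts also show that $O(kl/r)$ leaves have length at most $l$, so $\sum_s\log^+(r/l(s))=O(k)$. Consequently,

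$$\Phi_T(\mathcal S)\le\frac k2\log\Big(1+\frac T{r^22^q}\Big)+O(k). \tag{17}$$

Now concatenate the strings $z0^az$ over all $z\in\{0,1\}^{q+2}$ and $0\le a\le r$. The resulting block has length $T_0=O(r^22^q)$. For a leaf $s$, each of $s0$ and $s1$ has the form $v0^av'$ with $l(v)+l(v')\le q+2$. It occurs in the block, because some $z$ begins with $v'$ and ends with $v$.

Repeating the block gives a sequence with $m_s\ge\lfloor T/T_0\rfloor$ for every leaf. Lemma 6 and (17) complete the proof. ∎

For these models and large $T$, deleting $\sigma$ from (3) would lower the sum by $\frac k2\log q-O(k)$. This factor therefore cannot be omitted from Theorem 1.

## VII. Final Remarks

The cost of the parameters of a tree source depends on where its leaves are. For closed models, (13) and (15) determine the minimax redundancy from the leaf depths alone, at every length, to within $\frac12\log\log k+O(1)$ bits per leaf. One tree-recursive procedure achieves this for all models at once.

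Three limitations should be noted. First, the constants have not been optimized, and (13) is numerically below (1) only for very deep models. The CTW component of (10) limits the loss on other models to one bit. Second, Theorem 1 covers all models, but our converses concern closed ones; for a particular model that is not closed, the minimax redundancy may be smaller. Third, we do not know whether a procedure of comparable complexity can remove the term $\log\log(2\sigma)$ from (16).

## Appendix I. Counting Properties

*Proof of Lemma 1:* Since $\lambda\in\mathcal F$, we have $\sigma\ge1$. The choice $\alpha=\alpha'\equiv1$ gives $\sigma\le q+1$.

Let $g(v)$ be one plus the number of members of $\mathcal F$ with prefix $v$. For $v\in\mathcal F$ we have $g(v)=g(v0)+g(v1)$, so we can choose $\alpha(v)$ with $g(v\,\alpha(v))\le g(v)/2$. Along the prefixes of any string, $g$ is nonincreasing and at least 1. It can therefore be halved at most $\log(|\mathcal F|+1)$ times. The map $\alpha'$ is chosen symmetrically.

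Every member of $\mathcal F$ is a prefix of a node. Hence $|\mathcal F|+1\le2+(2k-2)(k-1)\le2k^2$. ∎

*Proof of Lemma 2:* Let $N(w)$ be the number of occurrences of a nonempty string $w$ in $x_{1-h}^T$. This sequence has length $T+h\le2T$. Grouping occurrences by their first position, or by their last position, gives

$$\sum_{v\in\mathcal F}N(v\,\alpha(v))\le2\sigma T,\qquad\sum_{v\in\mathcal F}N(\alpha'(v)\,v)\le2\sigma T. \tag{18}$$

Fix a node $v$. Each leaf $s$ with suffix $v$ is followed by $\alpha(v)$ at least $m_s$ times, and different leaves occur at different times. The minority counts of these leaves thus sum to at most $N(v\,\alpha(v))$. When we sum over $v$, each leaf is counted $l(s)+1$ times, and (18) applies. ∎

## Appendix II. Properties of the Estimator

For $a,b\ge1$ and $n=a+b$, we use the standard bounds [11, ch. 10, Lemma 7]

$$\sqrt{\frac n{8ab}}\le\binom nb\hat P(a,b)\le\sqrt{\frac n{2\pi ab}}. \tag{19}$$

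*Proof of Lemma 3:* By symmetry, assume $b=m\le a$. With $g=2^j$,

$$\frac1{Q_j(a,0)}=\prod_{i=g}^{g+a-1}\Big(1+\frac\eta i\Big)\le\big(e(1+n/g)\big)^\eta .$$

If $b=0$, take $j'=j$. The left side in the lemma is then at most $1+\eta\log(2e)+\eta\log^+(n/g)$, which suffices.

Let $b\ge1$. From $1+\eta/i\ge(1+1/i)^\eta$ we get

$$\prod_{i=0}^{b-1}(\eta+i)\ge\eta\,(b-1)!\,b^\eta .$$

From $a+g+\eta+i\le(a+i+1)(1+g/a)$ we get

$$\prod_{i=0}^{b-1}(a+g+\eta+i)\le\frac{n!}{a!}\,e^{gb/a}.$$

The ratio of these two products is $Q_j(a,b)/Q_j(a,0)$. Using (19) and $n\le2a$, we find for every label $j$ that

$$\frac{\hat P(a,b)}{P_e^j(a,b)}\le\frac{2\sqrt b}{\eta\sqrt\pi}\ e^{2^jb/a}\left(\frac{e(1+n2^{-j})}b\right)^\eta. \tag{20}$$

Let $j'$ be the largest label not exceeding $j$ with $2^{j'}b\le a$. Apply (20) to $j'$. The exponential factor is at most $e$, and $\log(2e/\sqrt\pi)<2$.

If $j'=j$, use

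$$\frac{1+n2^{-j}}b\le3\max\Big(1,\frac n{2^j(1+b)}\Big)$$

together with $\eta\log(3e)<1$.

If $j'<j$, then $2^{j'+1}b>a\ge n/2$. Hence $(1+n2^{-j'})/b<5$ and $j-j'<2+\log(2^jb/n)$. The claim follows because $\eta(2+\log(5e))<1$. ∎

## Appendix III. Labeling Properties

We prove Lemma 5 in five steps.

*1) The labels.* Let $k_i$ be the number of nodes with length in $[2^i,2^{i+1})$. Choose a length $h_i$ in this interval that is taken by at most $2^{-i}k_i$ nodes. The *band* $\mathcal B_i$ consists of the nodes with $h_i\le l(u)<h_{i+1}$. The bands partition the nodes other than $\lambda$, and

$$2^i\le l(u)<2^{i+2}\qquad\text{for }u\in\mathcal B_i .$$

For $u\in\mathcal B_i$, let $\mathcal X(u)$ be the set of nodes in $\mathcal B_i$ that have $u$ as a *prefix*, including $u$ itself. Define

$$d_u=|\mathcal X(u)|,\qquad j_u=\min(\lfloor\log d_u\rfloor,i),\qquad j_\lambda=0.$$

All labels are at most $J$.

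Any two sets $\mathcal X(u)$ are nested or disjoint. For every set $\mathcal A$ of nodes other than $\lambda$, and every $z>0$, this implies

$$\big|\{u\in\mathcal A:\ d_u\ge z\,|\mathcal A\cap\mathcal X(u)|\}\big|\le2k/z. \tag{21}$$

To see this, select among the nodes counted those whose sets $\mathcal X(u)$ are maximal. These sets are disjoint. Their intersections with $\mathcal A$ contain all nodes counted and have total size at most $\sum d_u/z\le2k/z$. This is the usual proof of the dyadic maximal inequality.

*2) Their variation.* A node of length $h_i$ and its parent both have labels in $[0,i]$. Such nodes contribute at most $\sum_i i2^{-i}k_i\le k$ to (11).

For a symbol $c$, let $\mathcal A_c$ be the set of $u$ such that $u$ and $cu$ are nodes in the same band. For these $u$, deleting the first symbol maps $\mathcal X(cu)$ bijectively onto $\mathcal A_c\cap\mathcal X(u)$. In particular, $j_{cu}\le j_u$.

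If $j_u-j_{cu}\ge t$ for an integer $t\ge1$, then $d_u\ge2^{t-1}d_{cu}$. By (21), this happens for at most $2k\cdot2^{1-t}$ nodes of $\mathcal A_c$. Summing over $t$ and $c$ gives $8k$, which proves (11).

*3) The first mismatch term.* Fix $T\ge k$ and $x_1^T$. Put $\delta_s=\log^+(\omega_s/\mu_s)$ and $\Delta=\sum_s\delta_s$. By (4),

$$\Delta\le2(\Phi-A)+1.6k. \tag{22}$$

For each node define

$$\phi_u=\frac{2^{j_u}\sigma T}{k\max(l(u),1)}.$$

We shall show that

$$\sum_{s\in\mathcal S}\log^+(n_s/\phi_s)\le21k. \tag{23}$$

We use a heavy-path decomposition. At each internal node $u$, call the child with the smaller count *light*, breaking ties arbitrarily, and let $\nu_u=\min(n_{0u},n_{1u})$. From a leaf $s$, move toward the root. Stop after the first step from a light child to its parent, or on reaching the root, and call the endpoint $u(s)$.

These paths are edge-disjoint. Two of them end at $\lambda$, and one ends at each other internal node. If $u(s)\ne\lambda$, then $n_s\le\nu_{u(s)}$. Along an edge, $\log\max(l(u),1)$ changes by at most 1. Together with (11), this gives

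$$\sum_s\big|\log(\phi_{u(s)}/\phi_s)\big|\le11k .$$

It remains to bound $\sum_s\log^+(n_s/\phi_{u(s)})$. There are three kinds of endpoint.

a) If $u(s)=\lambda$, then $n_s/\phi_\lambda\le k$. These two leaves contribute at most $2\log k\le1.1k$.

b) If $u(s)\in\mathcal B_i$ has label $i$, then $\phi_{u(s)}\ge T/(4k)$. These leaves contribute at most

$$\sum_s\log(1+4kn_s/T)\le k\log5\le2.4k .$$

c) The remaining endpoints satisfy $d_u<2^{j_u+1}$. For $z\ge1$, let $\mathcal A$ be the set of those with $\nu_u\ge z\phi_u$. Let $\mathcal M$ consist of the members of $\mathcal A$ that have no proper prefix in $\mathcal A$ within their own band. Then

$$|\mathcal A|\le\sum_{u\in\mathcal M}d_u\le\frac{2k}{z\sigma T}\sum_{u\in\mathcal M}l(u)\nu_u. \tag{24}$$

Fix $v\in\mathcal F$, and consider the $u\in\mathcal M$ with prefix $v$ and $l(u)<2l(v)$. They lie in at most three bands, and within one band none is a prefix of another. Thus, within a band, the occurrences of the strings $\alpha'(v)u$ begin at distinct positions, and each begins an occurrence of $\alpha'(v)v$. Since $\nu_u\le N(\alpha'(v)u)$, these $\nu_u$ sum to at most $3N(\alpha'(v)v)$.

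Each $u$ has at least $l(u)/2$ prefixes $v$ with $l(u)<2l(v)$. Summing over $v$ and using (18) yields $\sum_{\mathcal M}l(u)\nu_u\le12\sigma T$. By (24), $|\mathcal A|\le24k/z$. The contribution of these endpoints is therefore at most

$$\int_0^\infty\min(k,24k\,2^{-t})\,dt=k\log(24e)\le6.1k .$$

Adding the contributions proves (23). Since $\phi_s\le2^{j_s}\omega_s$, we conclude that

$$\sum_s\log^+\frac{n_s}{2^{j_s}\mu_s}\le\Delta+21k. \tag{25}$$

*4) The second mismatch term.* Only leaves with $m_s\ge1$ contribute, and in this step we consider only these. Put

$$\xi_s=\log^+\frac{d_s\omega_s}{8N(s)}.$$

Fix a real $t\ge0$, and let $\mathcal A$ be the set of such leaves with $\delta_s\le t$. Take $s\in\mathcal A$ and put $q=|\mathcal A\cap\mathcal X(s)|$. Every $v\in\mathcal A\cap\mathcal X(s)$ has $l(v)<4l(s)$, so

$$\min\big(N(v0),N(v1)\big)\ge m_v\ge\mu_v/2\ge2^{-t-3}\omega_s .$$

The prefix tree spanned by all these strings $v0$ and $v1$ has at least $q$ vertices with two children. It therefore has at least $q+1$ terminal strings. Their occurrences begin at distinct positions, and each begins an occurrence of $s$. Hence $N(s)\ge q\,2^{-t-3}\omega_s$.

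It follows that $\xi_s>2t$ forces $d_s>2^tq$. By (21),

$$|\{s:\xi_s>2t\}|\le|\{s:\delta_s>t\}|+2k\,2^{-t}.$$

Integrating over $t$ gives $\sum_s\xi_s\le2\Delta+4k\log e\le2\Delta+5.8k$.

At most one leaf ends at each position of $x_{1-h}^T$. Therefore

$$\sum_s\log\frac{N(s)}{n_s}\le\sum_s\big(N(s)-n_s\big)\le h\le k .$$

Finally,

$$\frac{2^{j_s}m_s}{n_s}\le8\cdot\frac{d_s\omega_s}{8N(s)}\cdot\frac{\mu_s}{\omega_s}\cdot\frac{N(s)}{n_s}.$$

Using (4), we obtain

$$\sum_s\log^+\frac{2^{j_s}m_s}{n_s}\le2\Delta+11.4k. \tag{26}$$

*5) Conclusion.* By (25) and (26), the total mismatch is at most $3\Delta+32.4k$. Inequality (22) now gives (12). ∎

## Appendix IV. Properties of the Minimax Redundancy

As in [6], we sum over Markov types using Whittle's formula. To obtain a bound uniform in the model, we show that one spanning-tree sum controls both the number of types and their weight, and then cancels.

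*Proof of Lemma 6:* For a leaf $s$ and a symbol $c$, the string $sc$ has a suffix in $\mathcal S$. Otherwise $sc$ would be a proper suffix of a leaf, and closedness would make $s$ a proper suffix of a node. Thus sequences correspond to walks in a graph on $\mathcal S$ with edges $(s,c)$, starting at the leaf determined by the past. Let $o$ be the all-zero leaf. The edge $(o,0)$ is a loop.

Append $h$ zeros to $x_1^T$, so that its walk ends at $o$. This does not decrease any minority count. Also $R_{T+h}\le R_T+h$, since appending a symbol cannot increase $\hat P_{\mathcal S}$. It therefore suffices to prove

$$2^{R_{T+h}}\ge2^{-10k}\prod_s\sqrt{\mu_s}, \tag{27}$$

where all counts now refer to the extended sequence.

Let $f_e$ be the number of times edge $e$ is used. Let $\mathcal V$ be the set of visited vertices other than $o$, and $E$ the set of used edges other than $(o,0)$. Let $M$ be the signed incidence matrix with rows $\mathcal V$ and columns $E$, loops giving zero columns. By the matrix-tree theorem,

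$$W(f):=\det\big(M\,{\rm diag}(f)\,M^{\mathsf T}\big)=\sum_\tau\prod_{e\in\tau}f_e .$$

The sum is over the spanning trees of the connected undirected multigraph $(\mathcal V\cup\{o\},E)$. Empty determinants equal 1.

Call a nonnegative integer vector $f'$ on $E\cup\{(o,0)\}$ *admissible* if it has the same total as $f$, has the same outflow minus inflow at each vertex, and satisfies $|f'_e-f_e|\le f_e/2$ on $E$.

*1) The number of admissible vectors.* Let $Y_e$, $e\in E$, be independent and uniform on $\{0,\dots,\lfloor f_e/2\rfloor\}$. This set has between $f_e/2$ and $f_e$ elements. Fix a spanning tree. Independently, let $U_e$ be uniform on $[0,1)$ for its edges, and let $U_e=0$ otherwise.

The tree columns of $M$ form a unimodular matrix. Hence the entropy $H(MY)$ equals the differential entropy of $M(Y+U)$. Each $Y_e+U_e$ has variance at most $f_e^2/12$. The covariance matrix of $M(Y+U)$ thus has determinant at most

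$$12^{-|\mathcal V|}\sum_\tau\prod_{e\in\tau}f_e^2\le12^{-|\mathcal V|}W(f)^2 .$$

The Gaussian distribution maximizes differential entropy for a given covariance (see [2], also for this smoothing device). Therefore

$$H(MY)\le\frac{|\mathcal V|}2\log\frac{2\pi e}{12}+\log W(f)\le k+\log W(f).$$

Some value of $MY$ then has probability at least $2^{-k}/W(f)$. Since $|E|\le2k$, this value is taken by at least

$$2^{-3k}\,\frac{\prod_{e\in E}f_e}{W(f)} \tag{28}$$

vectors $Y$. Among them, choose $Y^*$ with the largest coordinate sum. For each such $Y$, put $f'=f+Y-Y^*$ on $E$, and add $\sum_e(Y_e^*-Y_e)\ge0$ to the count of $(o,0)$. These vectors are distinct and admissible.

*2) The weight of an admissible vector.* Let $n'_s=f'_{s,0}+f'_{s,1}$. For $s,s'\in\mathcal V$, let $\Lambda_{ss'}$ be $n'_s\mathbf 1\{s=s'\}$ minus the total $f'$-count of edges from $s$ to $s'$. Whittle's formula [17], in the form given by the BEST theorem, states that the number of walks from the initial vertex with edge counts $f'$ is

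$$\frac{\det\Lambda}{\prod_{s\in\mathcal V}n'_s}\ \prod_{s\in\mathcal V\cup\{o\}}\binom{n'_s}{f'_{s,0}}. \tag{29}$$

These walks end at $o$, so outflow is at least inflow on $\mathcal V$. The symmetric part of $\Lambda$ is therefore $\frac12M\,{\rm diag}(f')M^{\mathsf T}$ plus a nonnegative diagonal matrix. The Ostrowski–Taussky inequality [5, sec. 7.8] says that a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Hence

$$\det\Lambda\ge2^{-k}W(f')\ge2^{-2k}W(f). \tag{30}$$

*3) Summation.* Multiply (29) by the maximum likelihood $\prod_s\hat P(f'_{s,0},f'_{s,1})$, and sum over the vectors counted in (28). By (30), the factor $W(f)$ cancels. We are left with $2^{-5k}$ times one factor for each visited vertex.

For $s\in\mathcal V$, admissibility and (19) show that this factor is at least

$$\frac{\prod_{c:(s,c)\in E}f_{s,c}}{\frac32n_s\sqrt{12\mu_s}}\ge\frac{\mu_s/4}{\frac32\sqrt{12\mu_s}}\ge2^{-5}\sqrt{\mu_s}.$$

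Here we used $a_sb_s/n_s\ge\mu_s/4$ when $m_s\ge1$. When $m_s=0$, the numerator equals $n_s$.

For the vertex $o$, put $b=\max(f_{o,1},1)\ge\mu_o/2$. Its minority count under $f'$ is at most $3b/2$, whatever the count of the loop. Its factor is therefore at least $b/\sqrt{12b}\ge2^{-5}\sqrt{\mu_o}$.

Unvisited leaves have $\mu_s=1$. This proves (27). ∎

## References

[1] X. Chen and Y. Ma, "Polynomial-time minimax prediction for stationary renewal processes," arXiv:2611.01430, 2026.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: Wiley, 1991.

[3] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2065–2072, 1996.

[4] A. Garivier, "Redundancy of the context-tree weighting method on renewal and Markov renewal processes," *IEEE Trans. Inform. Theory*, vol. 52, pp. 5579–5586, 2006.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1985.

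[6] P. Jacquet and W. Szpankowski, "Markov types and minimax redundancy for Markov sources," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1393–1402, 2004.

[7] J. Kärkkäinen, G. Manzini, and S. J. Puglisi, "Permuted longest-common-prefix array," in *Proc. Combinatorial Pattern Matching*, 2009, pp. 181–192.

[8] D. Kempa and T. Kociumaka, "Resolution of the Burrows-Wheeler transform conjecture," in *Proc. IEEE FOCS*, 2020; arXiv:1910.10631.

[9] I. Kontoyiannis, "Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications," *IEEE Trans. Inform. Theory*, vol. 70, 2024; arXiv:2211.02676.

[10] L. Ma, "Adaptive shrinkage in Pólya tree type models," *Bayesian Analysis*, vol. 12, pp. 779–805, 2017.

[11] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. Amsterdam: North-Holland, 1977.

[12] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

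[13] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, no. 3, pp. 3–17, 1987.

[14] J. Takeuchi and A. R. Barron, "Stochastic complexity for tree models," in *Proc. IEEE Information Theory Workshop*, 2014.

[15] J. Takeuchi, T. Kawabata, and A. R. Barron, "Properties of Jeffreys mixture for Markov sources," *IEEE Trans. Inform. Theory*, vol. 59, pp. 438–457, 2013.

[16] P. A. J. Volf, "Weighting techniques in data compression: Theory and algorithms," Ph.D. dissertation, Eindhoven Univ. of Technology, 2002.

[17] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. B*, vol. 17, pp. 235–242, 1955.

[18] F. M. J. Willems, "The context-tree weighting method: Extensions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 792–798, 1998.

[19] F. M. J. Willems, Y. M. Shtarkov, and Tj. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.
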